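\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\avar}{\overline{\mathrm{Var}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Von}{V_{\mathrm{on}}}
\newcommand{\Voff}{V_{\mathrm{off}}}
\newcommand{\Vd}{V_{\mathrm{dist}}}
\newcommand{\be}{\mathbf e}
\newcommand{\one}{\mathbf 1}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title{Staggered Exact Scheduling: an Order-Optimal Deadline Scheduler\\ for Worst-Case Load Variance in Networks with Poisson Arrivals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
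\maketitle

\begin{abstract}
A deferrable job rarely draws on a single resource. An electric vehicle loads every line between its charger and the substation, and a deferral that smooths one line disturbs the others. In this paper, we ask how predictable all link loads of a network can be made at once. Jobs arrive as a stationary Poisson process with known rates and have strict demands, deadlines, and rate limits. For jobs with a common demand $\sigma$ and sojourn time $\tau>\sigma$, we answer the question up to universal constant factors, for every routing matrix $W$ and every total arrival rate $\Lambda$, in the worst case over the division of traffic among routes. When $\eta=\Lambda(\tau-\sigma)^2/\tau\ge1$, the optimal value of the largest time-averaged link variance is of order
\[
\Big(\frac{\sigma}{\tau-\sigma}\Big)^2\max_{|S|\le\lceil\eta\rceil}\gamma_2(W_S)^2,
\]
where $\gamma_2$ is the factorization norm and $S$ ranges over sets of routes. The lower bound holds even for offline schedulers. The upper bound is attained by an online policy that sends each job one number upon arrival and never revises it. For heterogeneous jobs with bounded requirements and laxities bounded away from zero, the policy bounds the entire covariance matrix of the loads under any traffic, with a constant that depends on neither the arrival rates nor the size of the network. For fixed service requirements, this gives variance $O(\Delta)$ on every link when routes have at most $\Delta$ links, and $O(\log^2N)$ on every radial feeder with $N$ stations. Both orders are tight. Our constants are explicit but large.
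\end{abstract}

\section{Introduction}

Systems with elastic capacity pay for the variability of their load, and jobs with deadlines offer a way to reduce it. Nakahira, Ferragut, and Wierman~\cite{NFW} determined how far this can be taken without coordination. Under Poisson arrivals, the distributed policy of least variance is \emph{Exact Scheduling}, which spreads each job evenly over its sojourn time. Its variance is proportional to the arrival rate. They also bounded its distance from the best centralized policy, noted that this policy is unknown, and proposed the study of schedulers that use a small amount of shared information.

Their model has one resource, but the applications behind it are networks. A distribution grid has a load on each line and transformer, and a data center has a load on each rack and switch. This makes no difference to a distributed scheduler, because Exact Scheduling is the best such scheduler for all links simultaneously. For a centralized scheduler it changes the problem. To cancel a surge on one link, the scheduler must defer jobs that also cross other links, where the deferral is a new disturbance. Each job has a limited amount of slack, and all links on its route compete for it. One could smooth each route separately, but the variances of all routes through a link would then add up. In a large network, most routes may also carry too few jobs to be smoothed on their own.

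In this paper, our goal is to find out how much variance coordination can remove in an arbitrary network, and which property of the network sets the limit. As in~\cite{NFW}, we work with the discrete jobs themselves and make no fluid or heavy-traffic approximation.

\paragraph{Contributions of this paper.}
We show that the limit is set by the factorization norm $\gamma_2$ of the routing matrix. Consider identical jobs, a given total arrival rate, and the least favorable division of this rate among the routes. We determine the optimal value of the largest link variance up to universal constants, for every network, every arrival rate, and every positive laxity (Theorem~\ref{thm:main}). The value has the same order for online and offline schedulers. Thus, in this worst-case sense, knowledge of future arrivals is worth only a constant factor, whereas the gain from coordination can be linear in the arrival rate.

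The upper bound comes from a new policy, \emph{Staggered Exact Scheduling}. Each job runs a mixture of two constant-rate schedules, one starting a slot later than the other. A coordinator that knows the arrival rates quotes the mixing weight when the job arrives. If the route vectors lie in an ellipsoid, then the policy keeps the time-averaged covariance of the link loads below a multiple of the matrix of that ellipsoid (Theorem~\ref{thm:cov}). This holds for any traffic and for heterogeneous jobs whose requirements are bounded and whose laxities are bounded away from zero. The multiple depends only on the range of the requirements. It contains no logarithm of the arrival rate, the number of links, or the number of routes. For identical jobs with $\tau\ge3\sigma$, a bound of the same form holds with uninterrupted service (Corollary~\ref{cor:whole}).

We complement these results with a lower bound for all offline schedulers (Theorem~\ref{thm:lower}). Together, the bounds give the order of the worst-case optimal variance for path feeders, binary trees, and networks with short routes. They also identify networks in which the worst case of Exact Scheduling cannot be improved by more than a constant factor (Section~\ref{sec:examples}).

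\paragraph{Related work.}
Exact Scheduling appears as the Average Rate algorithm in speed scaling~\cite{YDS}. Its variance and that of other deferral policies were analyzed in~\cite{FPW}, and its optimality among distributed policies was proved in~\cite{NFW}. Centralized control of an aggregate deferrable load has been studied through model predictive control~\cite{CGLW} and by viewing the jobs as a battery~\cite{MRD}, a view that we also take. The Brownian problem of following a Wiener process within a strip at least quadratic cost was studied in~\cite{LS}. These works concern a single aggregate load. Online vector scheduling~\cite{IKKP} has many resources, but it measures load by a competitive ratio, which does not control fluctuations around a large mean. We know of no earlier characterization of the achievable variance in a general network.

Our answer has the form familiar from discrepancy theory, where $\gamma_2$ approximates hereditary discrepancy up to logarithmic factors~\cite{MNT}. Vectors of length at most one can be signed so that their sum is $O(1)$-subgaussian~\cite{Ban,BDGL}, and there are online and stochastic versions~\cite{ANSV,ALS,BJMSS,KRR}. In those problems, the choices can keep the running sum small. In ours, all work must be served, so the cumulative load stays close to a random walk that the scheduler does not control. The scheduler can only hold the fluctuations of this walk in the slack of the waiting jobs and release them slowly, handing them from one generation of jobs to the next.

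Several parts of the proofs adapt known ideas. Passing a truncation error to a further stage is the method of Lyubarskii and Vershynin~\cite{LV} for computing Kashin representations; we develop a causal version for linear filters. Our maximal estimate follows an argument of Stein~\cite{Stein}. Splitting vectors into an ellipsoidal part and a small remainder, at a level set by the population size, is used by Nikolov~\cite{Nik} for differential privacy. The lower bound extends the tradeoff between capacity variance and backlog variance in~\cite{NFW} to offline policies and to many resources.

\section{Model description}

We use the model of~\cite{NFW} with strict service requirements and add a route to each job. There are $d$ links and $N$ routes. A job served at unit rate on route $\ell$ places the load vector $w_\ell\in\R^d$ on the links. The \emph{routing matrix} $W$ has columns $w_1,\dots,w_N$, and its entries are arbitrary real numbers. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\preceq$ for the positive semidefinite order.

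\emph{Arrival profiles.}
The system is empty at time $0$. Jobs arrive on the routes as independent Poisson processes with rates $\lambda_\ell\ge0$, and $\Lambda=\sum_\ell\lambda_\ell$. Job $k$ has an arrival time $a_k$, a route $\ell_k$, a demand $\sigma_k$, and a sojourn time $\tau_k$. The pairs $(\sigma_k,\tau_k)$ are independent marks whose law may depend on the route, and $\E_\ell$ denotes expectation under the law for route $\ell$. Throughout, we assume that
\begin{equation}\label{eq:range}
0<l_{\min}\le\tau_k-\sigma_k\le l_{\max},\qquad 0<\sigma_k\le\theta\,(\tau_k-\sigma_k)
\end{equation}
for some finite constants $l_{\min},l_{\max},\theta$. The difference $\tau_k-\sigma_k$ is the \emph{laxity} of the job. Sojourn times are then bounded by some $\tau_{\max}$. Jobs are \emph{identical} if they share the same $(\sigma,\tau)$. In that case we put
\begin{equation}\label{eq:eta}
\theta=\frac{\sigma}{\tau-\sigma},\qquad \eta=\frac{\Lambda(\tau-\sigma)^2}{\tau}.
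\end{equation}
When the laxity is comparable to $\tau$, the parameter $\eta$ is comparable to the mean number of jobs within their sojourn times.

\emph{Service profiles.}
The service rates must satisfy
\begin{equation}\label{eq:feas}
0\le r_k(t)\le\one\{a_k\le t\le a_k+\tau_k\},\qquad\int r_k(t)\,dt=\sigma_k.
\end{equation}
The vector of link loads and its long-run mean are
\[
P(t)=\sum_kr_k(t)\,w_{\ell_k},\qquad \bar P=\sum_\ell\lambda_\ell\,\E_\ell[\sigma]\,w_\ell.
\]
An \emph{offline} policy is any measurable choice of rates that satisfies \eqref{eq:feas}. It may use future arrivals and extra randomness. A policy is \emph{online} if $r_k(t)$ depends only on the arrivals up to time $t$ and on independent randomness. It is \emph{distributed} if $r_k(t)$ is a function of $t$ and $(a_k,\ell_k,\sigma_k,\tau_k)$ alone. All policies may use $W$ and the arrival law.

\emph{Design objectives.}
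For a real process $Z$, let
\[
\avar(Z)=\limsup_{T\to\infty}\frac1T\int_0^T\var(Z(t))\,dt.
\]
We wish to minimize $\max_i\avar(P_i)$, the variance of the least predictable link. The policies that we construct also satisfy $\E[P(t)]=\bar P$ for $t\ge\tau_{\max}$. Their variance is therefore the mean-square deviation from a constant load, so they do not gain predictability by giving up stability.

\emph{Motivating examples.}
In a radial distribution feeder, a route is the path from the substation to a charging station, and $W$ is the incidence matrix of lines and paths. In a meshed grid with linearized power flow, $w_\ell$ is the flow caused by a unit withdrawal at station $\ell$. In a cloud system, $w_\ell$ lists the processors, storage devices, and network links used by a class of tasks.

\section{Maximizing predictability on every link}

In this section, we first state the design problem and the distributed benchmark (Section~\ref{sec:form}). We then present the policy and its guarantees for identical jobs (Section~\ref{sec:ident}) and heterogeneous jobs (Section~\ref{sec:het}). Finally, we explain how the coordinator works and prove the upper bounds (Section~\ref{sec:quotes}).

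\subsection{Problem formulation}\label{sec:form}

Fix $W$, the total rate $\Lambda>0$, and a law of $(\sigma,\tau)$ common to all routes. Define
\[
\Von=\sup_{\lambda:\ \sum_\ell\lambda_\ell=\Lambda}\ \ \inf_{\text{online policies}}\ \ \max_{1\le i\le d}\avar(P_i),
\]
and define $\Voff$ and $\Vd$ in the same way for offline and distributed policies. Clearly $\Voff\le\Von\le\Vd$. The argument of~\cite{NFW} determines the last of these.

\begin{proposition}\label{prop:dist}
For every $v\in\R^d$, every distributed policy satisfies
\[
\avar(v^\top P)\ge\sum_\ell\lambda_\ell\,\E_\ell[\sigma^2/\tau]\,(v^\top w_\ell)^2,
\]
and Exact Scheduling attains equality. For identical jobs, $\Vd=\theta^2\eta\max_{i,\ell}W_{i\ell}^2$.
\end{proposition}

\begin{proof}
By Campbell's formula, $\var(v^\top P(t))=\E\sum_kr_k(t)^2(v^\top w_{\ell_k})^2$. By the Cauchy--Schwarz inequality, $\int r_k^2\ge\sigma_k^2/\tau_k$, with equality for the constant rate $\sigma_k/\tau_k$. Average over time. The last claim follows from $\Lambda\sigma^2/\tau=\theta^2\eta$.
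\end{proof}

The other two values are governed by the \emph{factorization norm}, which is given by the semidefinite program
\begin{equation}\label{eq:gamma}
\gamma_2(W)^2=\min\big\{\max_i\Gamma_{ii}\ :\ w_\ell w_\ell^\top\preceq\Gamma\text{ for all }\ell\big\}.
\end{equation}
The constraint says that $w_\ell=\Gamma^{1/2}u_\ell$ with $|u_\ell|\le1$, so that all route vectors lie in one ellipsoid. We use the dual formula of Lee, Shraibman, and \v Spalek~\cite{LSS} (see also~\cite[Theorem 2.4]{MNT}):
\begin{equation}\label{eq:dual}
\gamma_2(W)=\max_{p,q}\big\|\diag(q)^{1/2}\,W\diag(p)^{1/2}\big\|_*.
\end{equation}
Here $p$ and $q$ are probability vectors on routes and links, and $\|\cdot\|_*$ is the sum of the singular values. Let $W_S$ be the submatrix formed by a set $S$ of routes. For any $\eta>0$, put
\[
\gamma_2(W;\eta)=\max_{|S|\le\lceil\eta\rceil}\gamma_2(W_S).
\]
This quantity equals $\max_{i,\ell}|W_{i\ell}|$ for $\eta\le1$ and $\gamma_2(W)$ for $\eta\ge N$.

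\subsection{Identical service requirements}\label{sec:ident}

Choose a slot length $h$ and an integer $L\ge1$, and call $((n-1)h,nh]$ slot $n$. Under \emph{Staggered Exact Scheduling}, a job $k$ that arrives in slot $n$ immediately receives a \emph{quote} $f_k\in[0,1]$. It is then served at the rate
\begin{equation}\label{eq:policy}
r_k(t)=\frac{\sigma_k}{Lh}\Big(f_k\,\one\{n<t/h\le n+L\}+(1-f_k)\,\one\{n+1<t/h\le n+L+1\}\Big).
\end{equation}
In words, a fraction $f_k$ of the job starts in the next slot, and the rest starts one slot later. Whatever the quote, \eqref{eq:feas} holds as long as
\begin{equation}\label{eq:class}
\sigma_k\le Lh,\qquad(L+2)h\le\tau_k.
\end{equation}
For identical jobs we take $h=(\tau-\sigma)/3$ and $L=\lceil\sigma/h\rceil$, which satisfy \eqref{eq:class}. The quotes are specified in Section~\ref{sec:quotes}.

Throughout, $C$ denotes a universal constant. The proofs allow $C=2\cdot10^{10}$, and we have not tried to reduce it.

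\begin{theorem}\label{thm:main}
For identical jobs with $0<\sigma<\tau$, every routing matrix $W$, and every $\Lambda>0$,
\[
\frac1{120}\,\theta^2\min\{1,\eta\}\,\gamma_2(W;\eta)^2\ \le\ \Voff\ \le\ \Von\ \le\ C\,\theta^2\min\{1,\eta\}\,\gamma_2(W;\eta)^2,
\]
where $\theta$ and $\eta$ are given by \eqref{eq:eta}. The upper bound is attained by Staggered Exact Scheduling when $\eta\ge1$ and by Exact Scheduling when $\eta<1$.
\end{theorem}

Theorem~\ref{thm:main} says that a network at effective load $\eta\ge1$ is as hard to smooth as its worst $\lceil\eta\rceil$ routes. As the arrival rate grows, the optimal variance levels off at order $\theta^2\gamma_2(W)^2$, while the distributed value in Proposition~\ref{prop:dist} continues to grow linearly.

\subsection{Heterogeneous service requirements}\label{sec:het}

When requirements differ, we sort the jobs into classes. Job $k$ is given the slot length $h\in\{2^jl_{\min}/3:j=0,1,\dots\}$ for which $3h\le\tau_k-\sigma_k<6h$, and $L=\lceil\sigma_k/h\rceil$. Then \eqref{eq:class} holds and $\sigma_k\le6\theta h$. The number of classes $(h,L)$ is at most
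\[
\kappa=\lceil6\theta\rceil\,\big(1+\log_2(l_{\max}/l_{\min})\big).
\]
Each class runs its own copy of the policy.

\begin{theorem}\label{thm:cov}
Suppose that $w_\ell w_\ell^\top\preceq\Gamma$ for all $\ell$. For any arrival rates and any route-dependent laws that satisfy \eqref{eq:range}, Staggered Exact Scheduling achieves
\[
\avar(v^\top P)\le C\kappa\theta^2\,v^\top\Gamma v\qquad\text{for all }v\in\R^d.
\]
In particular, it can achieve $\max_i\avar(P_i)\le C\kappa\theta^2\gamma_2(W)^2$.
\end{theorem}

The matrix $\Gamma$ lets an operator favor some links over others. If $W$ is an incidence matrix, then a diagonal $\Gamma$ is allowed whenever $\sum_{i\in\ell}1/\Gamma_{ii}\le1$ along every route $\ell$. Fractional service is not essential either.

\begin{corollary}\label{cor:whole}
Suppose that jobs are identical, $\tau\ge3\sigma$, and $w_\ell w_\ell^\top\preceq\Gamma$ for all $\ell$. For any arrival rates, there is a randomized online policy that serves every job at rate $1$ without interruption and achieves $\avar(v^\top P)\le C\,v^\top\Gamma v$ for all $v$.
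\end{corollary}

We prove Corollary~\ref{cor:whole} in Appendix~\ref{app:whole}.

\subsection{Choosing the quotes}\label{sec:quotes}

The coordinator treats the slack on each route as a storage device whose capacity is proportional to the traffic on that route. We first solve this storage problem and then realize its solution with actual jobs.

Fix numbers $m_\ell>0$ and vectors $u_\ell\in\R^d$ with $|u_\ell|\le1$. Let $M=\diag(m_\ell)$, and let $U$ be the $d\times N$ matrix with columns $\sqrt{m_\ell}\,u_\ell$. Write $\be_\ell$ for the coordinate vectors of $\R^N$. A square-integrable martingale $\xi$ in $\R^N$ with $\xi(0)=0$ is an \emph{admissible noise} if
\begin{itemize}
\item its paths are right-continuous and have finite variation on bounded intervals;
\item each jump has the form $\alpha\be_\ell/\sqrt{m_\ell}$ with $|\alpha|\le1$;
\item $\E\big(\int_0^T\varphi(s)\,d\xi(s)\big)^2\le\E\int_0^T|\varphi(s)|^2ds$ for all $T$ and all bounded predictable row vectors $\varphi$.
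\end{itemize}
For a random sequence $x(n)$ that vanishes for $n\le0$, we write
\[
\nabla x(n)=x(n)-x(n-1),\qquad\cA_Lx(n)=\frac1L\sum_{j=0}^{L-1}x(n-j),\qquad\|x\|_T^2=\frac1T\sum_{n=1}^T\E\,x(n)^2.
\]

\begin{lemma}\label{lem:store}
Let $\xi$ be an admissible noise and $0<\delta\le1$. There are vectors $y(n)\in[-\delta,\delta]^N$, with $y(0)=0$ and $y(n)$ determined by $\xi$ on $[0,n]$, such that the residual
\[
\rho(n)=\nabla\xi(n)-M^{1/2}\nabla y(n)
\]
has mean zero and satisfies
\begin{equation}\label{eq:store}
\|v^\top U\rho\|_T\le\frac{102}{\delta}\,|v|,\qquad\|g^\top\cA_L\rho\|_T\le\frac{2|g|}{\sqrt L}
\end{equation}
for all $v\in\R^d$, $g\in\R^N$, and integers $T,L\ge1$.
\end{lemma}

Lemma~\ref{lem:store} is the main step, and we prove it in Appendix~\ref{app:store}. The first bound does not depend on $d$, $N$, or the $m_\ell$. The second says that the control does little harm in directions that it was not designed to smooth.

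The idea is as follows. A linear filter would satisfy \eqref{eq:store}, but its storage levels are bounded only in mean square, and in a large network some of them are nearly always out of range. We therefore block a route when its planned storage becomes too large, and we pass its share of new disturbances to a second filter with half the capacity. The second filter passes its own overflow to a third, and so on. Each filter is a contraction at every frequency. We use this to show that the probability of blocking falls geometrically from one filter to the next, faster than the cost of the filters rises.

\begin{lemma}\label{lem:class}
Suppose that all jobs satisfy \eqref{eq:class} with the same $(h,L)$, and that $\sigma_k\le\bar\sigma$. Let $w_\ell=w_\ell'+w_\ell''$, where $w_\ell'w_\ell'^\top\preceq\Gamma$. The quotes can be chosen online so that $\E[P(t)]=\bar P$ for $t>(L+1)h$ and, for all $v\in\R^d$,
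\[
\avar(v^\top P)^{1/2}\le\frac{\bar\sigma}{h}\bigg[13464\,(v^\top\Gamma v)^{1/2}+8\Big(\frac hL\sum_\ell\lambda_\ell(v^\top w_\ell'')^2\Big)^{1/2}\bigg].
\]
\end{lemma}

\begin{proof}
Discard the routes with no traffic. Write $w_\ell'=\Gamma^{1/2}u_\ell$ with $|u_\ell|\le1$. Put $m_\ell=\lambda_\ell h\,\E_\ell[\sigma]/\bar\sigma\le\lambda_\ell h$ and $\mu=(\sqrt{m_\ell})_\ell$. With time measured in slots, the compensated arrival process
\[
\xi(t)=\sum_{k:\,a_k\le th}\frac{\sigma_k}{\bar\sigma}\,\frac{\be_{\ell_k}}{\sqrt{m_{\ell_k}}}-t\mu
\]
has independent coordinates with variance rates at most one. It is therefore an admissible noise. Let $y(n)$ and $\rho(n)$ be given by Lemma~\ref{lem:store} with $\delta=1/4$.

\emph{The quotes.} A quote acts only through the jobs that happen to arrive, which causes a sampling error. We let later arrivals in the same slot correct this error. Divide slot $n$ into consecutive phases $j=0,1,2,\dots$ of lengths $p_j=2^{-j-1}$, and let $t_j$ be the start of phase $j$. At time $t_j$, the coordinator holds a vector $y^j$ with
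\begin{equation}\label{eq:yj}
\|y^j\|_\infty\le\tfrac12\,4^{-j}p_j,
\end{equation}
starting from $y^0=y(n-1)$. Every job of route $\ell$ that arrives in phase $j$ is quoted
\[
f^j_\ell=\tfrac12\,4^{-j}-y^j_\ell/p_j\ \in\ [0,4^{-j}].
\]
Since $f^j$ is known at time $t_j$, the process
\[
\xi^j(t)=4^j\diag(f^j)\big(\xi(t_j+p_j\min\{t,1\})-\xi(t_j)\big)
\]
is an admissible noise. Apply Lemma~\ref{lem:store} to it with $\delta=2^{-j-5}$, and let $\tilde y^j$ be the resulting storage vector at time $1$. Set $y^{j+1}=4^{-j}\tilde y^j$. This vector is known at time $t_{j+1}$ and satisfies \eqref{eq:yj}.

\emph{The work started early.} Let $F(n)=\sum f_k(\sigma_k/\bar\sigma)\be_{\ell_k}/\sqrt{m_{\ell_k}}$, where the sum is over the arrivals in slot $n$. Adding up the phases gives
\begin{align*}
F(n)&=\sum_{j\ge0}\big(p_jM^{1/2}f^j+4^{-j}\xi^j(1)\big)=\tfrac27\mu-M^{1/2}y(n-1)+\mathcal E(n),\\
\mathcal E(n)&=\sum_{j\ge0}4^{-j}\big(\xi^j(1)-M^{1/2}\tilde y^j\big).
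\end{align*}
These series converge absolutely, by \eqref{eq:yj} and the finite variation of $\xi$. By Lemma~\ref{lem:store} with $T=L=1$, the error $\mathcal E(n)$ has mean zero and
\begin{equation}\label{eq:E}
\|v^\top U\mathcal E(n)\|_{L^2}\le\sum_{j\ge0}4^{-j}\cdot102\cdot2^{j+5}|v|=6528\,|v|,\qquad\|g^\top\mathcal E(n)\|_{L^2}\le\tfrac83|g|.
\end{equation}

\emph{The load.} For $n\ge2$, the normalized work that starts service in slot $n+1$ is
\[
B(n)=F(n)+\big(\mu+\nabla\xi(n-1)-F(n-1)\big)=\mu+\rho(n-1)+\nabla\mathcal E(n).
\]
By \eqref{eq:policy}, the load in slot $n+1$ is $(\bar\sigma/h)WM^{1/2}\cA_LB(n)$. Also $(\bar\sigma/h)WM^{1/2}\mu=\bar P$. Hence, for $n\ge L+1$ and $t$ in slot $n+1$,
\[
P(t)-\bar P=\frac{\bar\sigma}{h}\,WM^{1/2}\Big(\cA_L\rho(n-1)+\frac{\mathcal E(n)-\mathcal E(n-L)}{L}\Big),
\]
which has mean zero. Now write $v^\top WM^{1/2}=(\Gamma^{1/2}v)^\top U+g^\top$, where $g_\ell=\sqrt{m_\ell}\,v^\top w_\ell''$. We bound the two parts by \eqref{eq:store} and \eqref{eq:E}, using that $\cA_L$ does not increase $\|\cdot\|_T$. Apart from the factor $\bar\sigma/h$, the first part has root mean square at most $(408+2\cdot6528)|\Gamma^{1/2}v|$. The second has root mean square at most $(2/\sqrt L+16/(3L))|g|\le8|g|/\sqrt L$. The first $L+1$ slots do not affect the long-run average.
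\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cov}]
Apply Lemma~\ref{lem:class} to each class with $\bar\sigma=6\theta h$ and $w_\ell''=0$. The classes are independent Poisson streams, so their variances add. For the last claim, take $\Gamma$ optimal in \eqref{eq:gamma}.
\end{proof}

When there are fewer jobs than routes, it does not pay to control the whole of each route vector. The next lemma, proved in Appendix~\ref{app:split}, selects the part to be controlled.

\begin{lemma}\label{lem:split}
Let $\omega_\ell\ge0$ satisfy $\sum_\ell\omega_\ell\le\eta$. There are a matrix $\Gamma$ and decompositions $w_\ell=w_\ell'+w_\ell''$ with $w_\ell'w_\ell'^\top\preceq\Gamma$ such that
\[
\Gamma_{ii}+\sum_\ell\omega_\ell\,(w_\ell'')_i^2\le11\,\gamma_2(W;\eta)^2\qquad\text{for every link }i.
\]
\end{lemma}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
For $\eta<1$, the bound follows from Proposition~\ref{prop:dist}. Let $\eta\ge1$, and fix the rates $\lambda_\ell$. With $h=(\tau-\sigma)/3$ and $L=\lceil\sigma/h\rceil$, we have $\tau=\sigma+3h\le4Lh$. So the weights $\omega_\ell=\lambda_\ell h/L$ satisfy $\sum_\ell\omega_\ell\le4\Lambda h^2/\tau\le\eta$. Take the decomposition from Lemma~\ref{lem:split}, and apply Lemma~\ref{lem:class} with $\bar\sigma=\sigma=3\theta h$. By the Cauchy--Schwarz inequality,
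\[
\avar(P_i)\le9\theta^2\,(13464^2+8^2)\cdot11\,\gamma_2(W;\eta)^2\le C\theta^2\gamma_2(W;\eta)^2.\qedhere
\]
\end{proof}

\section{Performance limits inherent to the network}

We now show that the factorization norm cannot be avoided, even with knowledge of all future arrivals (Section~\ref{sec:lower}). We then compare distributed and centralized scheduling in several kinds of networks (Section~\ref{sec:examples}).

\subsection{A lower bound for offline policies}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Suppose that all routes share one law of $(\sigma,\tau)$. For every $\Lambda>0$ and every nonempty set $S$ of routes, there are arrival rates supported on $S$, with total $\Lambda$, under which every offline policy satisfies
\[
\max_i\avar(P_i)^{1/2}\ \ge\ \frac{\gamma_2(W_S)\,\E[\sigma^2]}{2\,\E[\sigma(\tau-\sigma)]+4\sqrt{2|S|\,\E[\sigma^2\tau]/\Lambda}}.
\]
\end{theorem}

The proof has two ingredients. Deadlines and rate limits bound the total variance of the backlogs. In each direction of the route space, a small load variance requires a large backlog variance. The dual formula \eqref{eq:dual} supplies orthogonal directions that must share the available backlog variance.

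\begin{proof}
Let $p,q$ attain the maximum in \eqref{eq:dual} for $W_S$. Put $\lambda=\Lambda p$, and discard the routes with $p_\ell=0$.

\emph{The backlog.} Let $X_\ell(t)$ be the unfinished work on route $\ell$. By \eqref{eq:feas}, it lies between
\[
X_\ell^-(t)=\sum(\sigma_k-(t-a_k))_+\qquad\text{and}\qquad X_\ell^+(t)=\sum\min\{\sigma_k,(a_k+\tau_k-t)_+\},
\]
where both sums are over the jobs of route $\ell$ with $a_k\le t$. Campbell's formula gives $\E[X_\ell^+-X_\ell^-]\le\lambda_\ell\E[\sigma(\tau-\sigma)]$ and $\var(X_\ell^\pm)\le\lambda_\ell\E[\sigma^2\tau]$. The distance from $X_\ell$ to $\frac12\E[X_\ell^++X_\ell^-]$ is at most $\frac12\E[X_\ell^+-X_\ell^-]+\max_\pm|X_\ell^\pm-\E X_\ell^\pm|$. Hence, by Minkowski's inequality, for all $t$,
\begin{equation}\label{eq:D}
\Big(\sum_\ell\frac{\var(X_\ell(t))}{p_\ell}\Big)^{1/2}\le D:=\tfrac12\Lambda\,\E[\sigma(\tau-\sigma)]+\sqrt{2|S|\Lambda\,\E[\sigma^2\tau]}.
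\end{equation}

Let $\varsigma_j$ and $b_j$ be the singular values and orthonormal right singular vectors of $\diag(q)^{1/2}W_S\diag(p)^{1/2}$, so that $\sum_j\varsigma_j=\gamma_2(W_S)$. Consider three route-indexed vectors: the cumulative arrived work, the backlog, and the total service rate. Subtract their means and apply $b_j^\top\diag(p)^{-1/2}$. Call the results $A_j(t)$, $x_j(t)$, and $R_j(t)$. Then $x_j(t)=A_j(t)-\int_0^tR_j$, and $A_j$ is a compensated compound Poisson process with variance rate $\nu=\Lambda\E[\sigma^2]$. Moreover,
\begin{equation}\label{eq:pars}
\sum_j\E\,x_j(t)^2\le D^2,\qquad\sum_j\varsigma_j^2\,\E R_j(t)^2=\sum_iq_i\var(P_i(t)).
\end{equation}

\emph{One direction.} Fix $T$. Let $\bar x_j^2$ and $\bar R_j^2$ be the averages of $\E x_j(t)^2$ and $\E R_j(t)^2$ over $[0,T]$. For $\alpha>0$, define the test process
\[
Z(t)=\int_0^Te^{-\alpha|t-s|}\,dA_j(s).
\]
It is absolutely continuous, with $\E Z(t)^2\le\nu/\alpha$ and $\E Z'(t)^2\le\nu\alpha$. All integrals here are pathwise Stieltjes integrals, so the policy need not be causal.

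The increments of $A_j$ are orthogonal, so only the diagonal of the kernel contributes to the mean of $\int_0^TZ\,dA_j$. This mean is therefore $\nu T$. (Approximate the kernel uniformly by step functions, and use that the total variation of $A_j$ is square integrable.) On the other hand, integration by parts gives
\[
\int_0^TZ\,dA_j=Z(T)x_j(T)-\int_0^TZ'x_j\,dt+\int_0^TZR_j\,dt.
\]
Taking expectations, we find $\nu\le\sqrt{\nu\alpha}\,\bar x_j+\sqrt{\nu/\alpha}\,(\bar R_j+D/T)$. Optimizing over $\alpha$ yields
\[
\bar x_j\,(\bar R_j+D/T)\ge\nu/4.
\]

\emph{All directions.} Multiply by $\varsigma_j$, sum over $j$, and use \eqref{eq:pars} with the Cauchy--Schwarz inequality:
\[
\frac\nu4\,\gamma_2(W_S)\le D\Big(\sum_i\frac{q_i}{T}\int_0^T\var(P_i(t))\,dt\Big)^{1/2}+\frac{\gamma_2(W_S)D^2}{T}.
\]
Letting $T\to\infty$ proves the theorem.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
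For identical jobs, the bound in Theorem~\ref{thm:lower} equals $\theta\gamma_2(W_S)/(2+4\sqrt{2|S|/\eta})$. If $\eta\ge1$, choose $S$ to attain $\gamma_2(W;\eta)$. Then $|S|\le2\eta$, and so $\Voff\ge\theta^2\gamma_2(W;\eta)^2/100$.

If $\eta<1$, put all traffic on a route that contains an entry of $W$ of largest absolute value. Given any policy, superpose $n=\lceil1/\eta\rceil\le2/\eta$ independent copies of the system. The result is an offline policy for the arrival rate $n\Lambda$, and its variances are $n$ times as large. Since $n\eta\ge1$, Theorem~\ref{thm:lower} with $|S|=1$ gives
\[
n\max_i\avar(P_i)\ge\frac{\theta^2\gamma_2(W;\eta)^2}{(2+4\sqrt2)^2}\ge\frac{\theta^2\gamma_2(W;\eta)^2}{60}.\qedhere
\]
\end{proof}

The same characterization holds for heterogeneous jobs if the constants may depend on their law.

\begin{corollary}\label{cor:law}
Suppose that all routes share one law that satisfies \eqref{eq:range}. There are constants $c,c'>0$, depending only on this law, such that for every $W$ and every $\Lambda\ge1$,
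\[
c\,\gamma_2(W;\Lambda)^2\le\Voff\le\Von\le c'\,\gamma_2(W;\Lambda)^2.
\]
\end{corollary}

\begin{proof}
The lower bound is Theorem~\ref{thm:lower} with $|S|\le\lceil\Lambda\rceil\le2\Lambda$. For the upper bound, apply Lemma~\ref{lem:split} with $\omega=\lambda$ and with $\Lambda$ in place of $\eta$. Then apply Lemma~\ref{lem:class} to each of the at most $\kappa$ classes, using $\bar\sigma/h=6\theta$ and $h/L\le l_{\max}$.
\end{proof}

\subsection{Distributed versus centralized scheduling}\label{sec:examples}

Consider identical jobs with $\eta\ge1$, and let $\asymp$ denote equality up to universal constant factors. For $W\ne0$, Proposition~\ref{prop:dist} and Theorem~\ref{thm:main} give
\[
\frac{\Vd}{\Von}\asymp\frac{\eta\,\max_{i,\ell}W_{i\ell}^2}{\gamma_2(W;\eta)^2}.
\]
In the first three examples below, $W$ is an incidence matrix, so $\Vd=\theta^2\eta$.

\begin{itemize}
\item \emph{Short routes.} If each route has at most $\Delta$ links, then $\Gamma=\Delta I$ is feasible in \eqref{eq:gamma}. Thus $\Von\le C\theta^2\Delta$, however many routes share a link.

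This order is attained by the root-to-leaf paths of a complete binary tree of depth $\Delta$, once $\eta\ge2^\Delta$. To see this, take $p$ uniform in \eqref{eq:dual} and give weight $2^{-j}/\Delta$ to each link at depth $j$. The Gram matrix of the weighted columns is $\Delta^{-1}\sum_{j=1}^\Delta4^{-j}E_j$, where $E_j$ projects onto the vectors that are constant on each subtree rooted at depth $j$. Since $E_j-E_{j-1}$ has rank $2^{j-1}$, we get $\gamma_2(W)\ge\sqrt\Delta/2$.

\item \emph{Radial feeders.} The $s\times s$ triangular matrix of ones has $\gamma_2\asymp\log(1+s)$~\cite{MNT}. A path feeder with $N$ stations therefore has
\[
\Voff\asymp\Von\asymp\theta^2\log^2(1+\min\{\eta,N\}).
\]
No tree with $N$ stations is worse by more than a constant factor. Indeed, in depth-first order the routes through a link form an interval. Every row of $W_S$ is thus a difference of two prefix indicators, and $\gamma_2$ satisfies the triangle inequality.

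\item \emph{Strongly overlapping routes.} Obtain $W$ from an $N\times N$ Hadamard matrix by replacing $-1$ with $0$. Any $s$ columns of a Hadamard matrix have $\gamma_2\ge\sqrt s$, by \eqref{eq:dual} with uniform weights. Hence $\gamma_2(W;\eta)\ge\max\{1,(\sqrt\eta-1)/2\}\ge\sqrt\eta/3$ for $1\le\eta\le N$. In this range, $\Voff\asymp\Vd$. Neither coordination nor foresight improves the order of the worst case of Exact Scheduling.

\item \emph{Meshed grids.} Let link $i$ have resistance $\varrho_i>0$, and let $w_\ell$ be the unit electrical flow from the substation to station $\ell$. Its energy $\sum_i\varrho_i(w_\ell)_i^2$ is the effective resistance between these two nodes. If all these effective resistances are at most $\varrho_*$, then $\Gamma=\diag(\varrho_*/\varrho_i)$ is feasible. Lemma~\ref{lem:class} gives $\avar(P_i)\le C\theta^2\varrho_*/\varrho_i$ on all links simultaneously, under any traffic.
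\end{itemize}

\section{Conclusion}

For a distributed scheduler, a network is no harder than a single resource, and the variance of a link grows in proportion to its traffic. We have shown that a coordinator that sends one number to each job can replace this dependence on traffic with a dependence on the geometry of the routes. For identical jobs, the factorization norm describes the worst-case optimal variance up to universal constants, at every arrival rate, both online and offline.

Three questions remain open. First, our upper bounds hold for all traffic, but the matching lower bound is for the least favorable traffic. We do not determine the optimum for each individual vector of rates. Second, we do not know whether the factor $\kappa$ in Theorem~\ref{thm:cov} can be removed by letting different classes of jobs share their slack. Third, our constants are far too large for dimensioning a real system, and the coordinator must know the arrival rates. A simpler policy with small constants that learns these rates would be of practical interest.

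\appendix

\section{Proof of Lemma~\ref{lem:store}}\label{app:store}

Let $(\cF_t)$ be the underlying filtration, with the usual conditions. Put $K=U^\top U$, and choose $J\ge1$ with $64^{-J}\|K\|\le1/4$. The construction has $J$ layers, with parameters
\[
c_j=320\cdot16^j/\delta^2,\qquad b_j=2^{-j-1}\delta,\qquad\varepsilon_j=64^{-j}.
\]

\paragraph{Step 1: the filters.}
Let $\Pi_0=I$, and let $\Pi_1,\dots,\Pi_J$ be diagonal matrices with entries in $\{0,1\}$. The ones in $\Pi_j$ will mark the routes blocked in layer $j$. Define sequences of $N\times N$ matrices $G^j(x)$ and $H^j(x)$, which vanish for integer lags $x<0$, by
\[
H^0(x)=\one\{x=0\}I,\qquad c_jG^j+K\nabla G^j=H^{j-1},\qquad H^j=\Pi_jK\nabla G^j.
\]
The sequence $G^j$ depends only on $\Pi_1,\dots,\Pi_{j-1}$. Summing over the layers gives
\begin{equation}\label{eq:tele}
H^0=\sum_{j=1}^J\big(c_jG^j+(I-\Pi_j)K\nabla G^j\big)+H^J.
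\end{equation}

We use the generating functions $\hat G(z)=\sum_xG(x)z^x$. Put
\[
\zeta=1-z,\qquad\Phi_j=(c_jI+\zeta K)^{-1},\qquad\Psi_j=\zeta K\Phi_j=I-c_j\Phi_j.
\]
These are analytic in a neighborhood of the closed unit disc. By induction,
\begin{equation}\label{eq:gen}
\hat H^{j-1}=\Pi_{j-1}O_j,\qquad\hat G^j=\Phi_j\Pi_{j-1}O_j,\qquad\text{where }O_1=I,\quad O_{j+1}=\Psi_j\Pi_{j-1}O_j.
\end{equation}

Let $|z|=1$, and let $\oint$ denote the average over the unit circle. Since $\operatorname{Re}\zeta\ge0$, each eigenvalue $\lambda\ge0$ of $K$ satisfies
\[
|c_j+\zeta\lambda|^2\ge c_j^2+|\zeta|^2\lambda^2\ge2c_j|\zeta|\lambda,\qquad\oint\frac{\lambda}{|c_j+\zeta\lambda|^2}=\frac{\lambda}{(c_j+\lambda)^2-\lambda^2}\le\frac1{2c_j}.
\]
Consequently,
\begin{equation}\label{eq:norms}
\|\Psi_j\|\le1,\qquad\|c_j\Phi_j\|\le1,\qquad|\zeta|\,\|U\Phi_j\|^2\le\frac1{2c_j},\qquad\oint|v^\top U\Phi_j|^2\le\frac{|v|^2}{2c_j}.
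\end{equation}
In particular, $\|O_j\|\le1$. Let a prime denote $d/d\zeta$. Then $\zeta\Psi_j'=\Psi_j(I-\Psi_j)$ has norm at most one, and $(\zeta\Phi_j)'=\Phi_j(I-\Psi_j)$. The product rule gives
\begin{equation}\label{eq:der}
(\zeta\hat G^j)'=\Phi_j(I-\Psi_j)\Pi_{j-1}O_j+\Phi_j\Pi_{j-1}\,\zeta O_j',\qquad\|\zeta O_j'\|\le j-1.
\end{equation}

We also need the response to a single jump. We claim that, for all $x$ and $\ell$,
\begin{equation}\label{eq:jump}
\big|UG^j(x)\,\be_\ell/\sqrt{m_\ell}\big|\le(c_1c_j)^{-1/2}\le b_j.
\end{equation}
It suffices to prove this for $\hat G^j(z)$ on the unit circle. Recall that $U\be_\ell/\sqrt{m_\ell}=u_\ell$. For $j=1$, the vector in question is $(c_1I+\zeta UU^\top)^{-1}u_\ell$, whose norm is at most $1/c_1$. For $j\ge2$, by \eqref{eq:gen} it is $U\Phi_j\,O\,\zeta\Phi_1U^\top u_\ell$ for some $O$ with $\|O\|\le1$. The third bound in \eqref{eq:norms}, used for layers $1$ and $j$, proves the claim.

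\paragraph{Step 2: plans and blocking.}
We define predictable indicators $\chi^j_\ell(s)\in\{0,1\}$, one layer at a time. Let $\Pi_j(s)=\diag(\chi^j(s))$, and let $G^j_s,H^j_s$ be the sequences built from $\Pi_1(s),\Pi_2(s),\dots$. The \emph{plan} of route $\ell$ in layer $j$, made at time $t$ for the end of slot $n$, is
\[
Y^j_\ell(t;n)=\int_{(0,t]}(1-\chi^j_\ell(s))\,u_\ell^\top UG^j_s(n-\lceil s\rceil)\,d\xi(s).
\]

Suppose that the earlier layers have been defined, and that layer $j$ has been defined up to time $n-1$. Continue the plan with $\chi^j_\ell=0$ until the first time $\vartheta\in[n-1,n]$ at which
\begin{equation}\label{eq:block}
\sup_{n'\ge n}|Y^j_\ell(\vartheta;n')|\ge b_j,
\end{equation}
with $\vartheta=\infty$ if there is no such time. Set $\chi^j_\ell(s)=\one\{s>\vartheta\}$ for $s\in(n-1,n]$. The kernels are uniformly bounded and $\xi$ has finite variation, so the supremum in \eqref{eq:block} is an adapted right-continuous function of time. Thus $\vartheta$ is a stopping time, and $\chi^j_\ell$ is predictable.

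By \eqref{eq:jump}, the jumps of this supremum are at most $b_j$. If $\vartheta=n-1$, the plan does not move during slot $n$. Otherwise, the supremum is at most $2b_j$ at the end of the slot. By induction, $\sup_{n'\ge n}|Y^j_\ell(n;n')|\le2b_j$ for every $n$. Therefore
\[
y_\ell(n):=\sum_{j=1}^JY^j_\ell(n;n)\in[-\delta,\delta].
\]
Since $\sqrt{m_\ell}\,u_\ell^\top U=\be_\ell^\top K$, the identity \eqref{eq:tele} yields
\begin{equation}\label{eq:rho}
\rho(n)=\int_{(0,n]}\Big(\sum_{j=1}^Jc_jG^j_s+H^J_s\Big)(n-\lceil s\rceil)\,d\xi(s).
\end{equation}
In particular, $\rho(n)$ has mean zero.

\paragraph{Step 3: second moments.}
Fix $T$. For a predictable family of row-vector sequences $\varphi_s(x)$, put
\[
\tn{\varphi}^2=\frac1T\,\E\int_0^T\sum_x|\varphi_s(x)|^2ds=\frac1T\,\E\int_0^T\oint|\hat\varphi_s|^2\,ds.
\]
Admissibility gives
\begin{equation}\label{eq:iso}
\frac1T\sum_{n\ge1}\E\Big(\int_0^T\varphi_s(n-\lceil s\rceil)\,d\xi(s)\Big)^2\le\tn{\varphi}^2.
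\end{equation}
We prove by induction on $j$ that
\begin{equation}\label{eq:ind}
\frac1T\int_0^T\E\,\Pi_j(s)\,ds\preceq\varepsilon_jI.
\end{equation}
This is trivial for $j=0$. Assume it for $j-1$. If $a(z)$ is a deterministic row vector and $O_s(z)$ is any random matrix of norm at most one, then $|a\Pi_{j-1}O_s|^2\le a\Pi_{j-1}a^*$. Hence
\[
\frac1T\,\E\int_0^T\oint|a\,\Pi_{j-1}(s)\,O_s|^2\,ds\le\varepsilon_{j-1}\oint|a|^2.
\]
No independence between the layers is needed here.

We apply this estimate to \eqref{eq:gen} and \eqref{eq:der}, using \eqref{eq:norms}. The sequence $x\,\nabla G^j(x)$ has generating function $-z(\zeta\hat G^j)'$, and the multiplier of $\cA_L$ has mean square $1/L$. We obtain
\begin{align}
\tn{v^\top UG^j}&\le|v|\sqrt{\frac{\varepsilon_{j-1}}{2c_j}},&\tn{x\,v^\top U\nabla G^j(x)}&\le j\,|v|\sqrt{\frac{\varepsilon_{j-1}}{2c_j}},\label{eq:est1}\\
\tn{c_j\,g^\top\cA_LG^j}&\le|g|\sqrt{\frac{\varepsilon_{j-1}}{L}},&\tn{g^\top\cA_LH^{j-1}}&\le|g|\sqrt{\frac{\varepsilon_{j-1}}{L}}.\label{eq:est2}
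\end{align}

\paragraph{Step 4: blocking is rare.}
Fix $\ell$, and write $Y=Y^j_\ell$. If the route is blocked at any time in slot $n$, its plan is frozen for the rest of that slot. Then $Y^*_n:=\sup_{i\ge0}|Y(n;n+i)|\ge b_j$. So
\begin{equation}\label{eq:cheb}
\frac1T\int_0^T\E\,\chi^j_\ell(s)\,ds\le\frac1{Tb_j^2}\sum_{n=1}^T\E\,(Y_n^*)^2.
\end{equation}

To bound the supremum, put $d_n(k)=Y(n;n+k)-Y(n;n+k-1)$. Summation by parts gives
\[
Y(n;n+i)=\frac1{i+1}\sum_{k=0}^iY(n;n+k)+\frac1{i+1}\sum_{k=1}^ik\,d_n(k).
\]
By the Cauchy--Schwarz inequality, the square of the last term is at most $\frac12\sum_{k\ge1}k\,d_n(k)^2$. For the first term, let
\[
Z(n)=Y(T;n),\qquad Z^*(n)=\sup_{i\ge0}\frac1{i+1}\sum_{k=0}^i|Z(n+k)|.
\]
Plans are martingales in $t$, so $Y(n;n+k)=\E[Z(n+k)\mid\cF_n]$ for $n\le T$. The first term is therefore at most $\E[Z^*(n)\mid\cF_n]$ in absolute value. It follows that
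\[
\E\,(Y_n^*)^2\le2\,\E Z^*(n)^2+\sum_{k\ge1}k\,\E\,d_n(k)^2.
\]

The one-sided Hardy--Littlewood maximal inequality~\cite{HL} states that $\sum_nZ^*(n)^2\le4\sum_nZ(n)^2$. By \eqref{eq:iso} and \eqref{eq:est1}, $\sum_n\E Z(n)^2\le T\varepsilon_{j-1}/(2c_j)$. Next,
\[
\E\,d_n(k)^2\le\E\int_0^n\big|u_\ell^\top U\nabla G^j_s(n+k-\lceil s\rceil)\big|^2ds.
\]
Fix $s$ and the lag $x=n+k-\lceil s\rceil$. Since $n\ge\lceil s\rceil$, the index $k$ lies in $\{1,\dots,x\}$, and it determines $n$. The total weight of this lag is thus at most $1+\dots+x\le x^2$. By the second bound in \eqref{eq:est1},
\[
\sum_{n=1}^T\sum_{k\ge1}k\,\E\,d_n(k)^2\le\frac{Tj^2\varepsilon_{j-1}}{2c_j}.
\]
The right side of \eqref{eq:cheb} is therefore at most
\[
\frac{(8+j^2)\,\varepsilon_{j-1}}{2c_jb_j^2}\le\frac{5j^2\varepsilon_{j-1}}{c_jb_j^2}=\frac{j^2}{4^j}\cdot\frac{\varepsilon_{j-1}}{16}\le\varepsilon_j.
\]
This proves \eqref{eq:ind} for all $j\le J$. Hence \eqref{eq:est1} and \eqref{eq:est2} hold for all $j\le J$, and the bound on $H^{j-1}$ also holds for $j=J+1$.

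\paragraph{Step 5: the residual.}
Apply \eqref{eq:iso} to \eqref{eq:rho}, and use the triangle inequality. For the term $H^J$, use \eqref{eq:est2} with $L=1$ and $g=U^\top v$. This gives
\[
\|v^\top U\rho\|_T\le|v|\Big(\sum_{j=1}^J\sqrt{c_j\varepsilon_{j-1}/2}+\sqrt{\varepsilon_J\|K\|}\Big)\le|v|\Big(\frac{8\sqrt{160}}{\delta}+\frac12\Big)\le\frac{102}{\delta}|v|.
\]
In the same way, \eqref{eq:est2} gives $\|g^\top\cA_L\rho\|_T\le|g|L^{-1/2}\sum_{j=0}^J8^{-j}\le2|g|/\sqrt L$. The construction does not depend on $T$ or $L$, so the lemma follows. \qed

\section{Proof of Lemma~\ref{lem:split}}\label{app:split}

Put $k=\lceil\eta\rceil$, $\gamma=\gamma_2(W;\eta)$, and $\beta=\gamma/\sqrt k$. We may assume that $\gamma>0$. We first prove a weighted-average version of the bound. Fix a strictly positive probability vector $q$ on the links, and let $Q=\diag(q)$ and $a_\ell=Q^{1/2}w_\ell$.

For a multiset $S$ of at most $k$ routes, define $A_S=\sum_{\ell\in S}a_\ell a_\ell^\top$ and $B_S=(A_S+\beta^2I)^{1/2}$. Formula \eqref{eq:dual}, with $p$ the empirical distribution of $S$, shows that
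\[
\tr B_S-\tr B_\emptyset\le\tr A_S^{1/2}\le\gamma\sqrt k=k\beta.
\]
Start from $S=\emptyset$ and add $k$ routes, each time choosing one that increases $\tr B_S$ the most. At some step, the increase is at most $\beta$. Fix the multiset $S$ just before that step, and write $B=B_S$. Then every $a=a_\ell$ satisfies $\tr(B^2+aa^\top)^{1/2}-\tr B\le\beta$.

For $x,x'>0$, we have $x'-x=\frac1\pi\int_0^\infty\log\frac{x'^2+t^2}{x^2+t^2}\,dt$. Together with the matrix determinant lemma, this gives
\begin{equation}\label{eq:incr}
\frac1\pi\int_0^\infty\log(1+\phi(t))\,dt\le\beta,\qquad\text{where }\phi(t)=a^\top(B^2+t^2I)^{-1}a.
\end{equation}
Since $B\succeq\beta I$, we have $\phi(t)\ge\phi(0)\beta^2/(\beta^2+t^2)$. Inserting this in \eqref{eq:incr} yields $\beta(\sqrt{1+\phi(0)}-1)\le\beta$. Thus $\phi(t)\le\phi(0)\le3$, and so $\log(1+\phi)\ge\frac25\phi$. Since $\frac1\pi\int_0^\infty\phi=\frac12a^\top B^{-1}a$, a second use of \eqref{eq:incr} gives $a^\top B^{-1}a\le5\beta$.

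Let $\tilde\Gamma=5\beta A_S^{1/2}$ and $r=5\beta^2$. Then $5\beta B\preceq\tilde\Gamma+rI$. So the vectors $g_\ell=(\tilde\Gamma+rI)^{-1}a_\ell$ satisfy
\[
g_\ell^\top\tilde\Gamma g_\ell+r|g_\ell|^2=a_\ell^\top(\tilde\Gamma+rI)^{-1}a_\ell\le1.
\]
Split $a_\ell$ into $a_\ell'=\tilde\Gamma g_\ell$ and $a_\ell''=rg_\ell$. Then $a_\ell'a_\ell'^\top\preceq\tilde\Gamma$ and $|a_\ell''|^2\le r$. Put $\Gamma=Q^{-1/2}\tilde\Gamma Q^{-1/2}$ and $w_\ell'=Q^{-1/2}a_\ell'$. We obtain $w_\ell'w_\ell'^\top\preceq\Gamma$ and
\begin{equation}\label{eq:avg}
\sum_iq_i\Big(\Gamma_{ii}+\sum_\ell\omega_\ell(w_\ell'')_i^2\Big)=\tr\tilde\Gamma+\sum_\ell\omega_\ell|a_\ell''|^2\le5k\beta^2+kr=10\gamma^2.
\end{equation}

It remains to pass from averages to the maximum. Let $\mathcal C\subset\R_+^d$ be the set of vectors that dominate $\big(\Gamma_{ii}+\sum_\ell\omega_\ell(w_\ell-w_\ell')_i^2\big)_i$ coordinatewise, for some $(\Gamma,w')$ with $w_\ell'w_\ell'^\top\preceq\Gamma$ for all $\ell$. This set is convex and closed under increasing coordinates. Suppose that it does not contain the vector with all entries equal to $11\gamma^2$. By separation, there is a probability vector $q$ with $q^\top z\ge11\gamma^2$ for all $z\in\mathcal C$. Applying \eqref{eq:avg} to the strictly positive weights $0.95\,q_i+0.05/d$ gives a point $z\in\mathcal C$ with $q^\top z\le10\gamma^2/0.95<11\gamma^2$. This is a contradiction. \qed

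\section{Proof of Corollary~\ref{cor:whole}}\label{app:whole}

Apply Lemma~\ref{lem:class} with $h=\bar\sigma=\sigma$, $L=1$, and $w_\ell''=0$. The resulting fractional load has time-averaged variance at most $13464^2\,v^\top\Gamma v$ in direction $v$.

We round the quotes with the Gram--Schmidt walk~\cite{BDGL}. Given vectors $u_k$ of norm at most one and numbers $x_k^0\in[-1,1]$, this algorithm returns random signs $x_k$ such that
\[
\E\exp\Big(v^\top\sum_k(x_k-x_k^0)u_k\Big)\le\exp(20|v|^2)\qquad\text{for all }v.
\]
The sum therefore has mean zero and covariance at most $40I$.

At the end of slot $n$, apply the algorithm with fresh randomness to the jobs that arrived in that slot, with $x_k^0=2f_k-1$ and $w_{\ell_k}=\Gamma^{1/2}u_k$. Serve job $k$ at rate $1$ throughout slot $n+1$ if $x_k=1$, and throughout slot $n+2$ otherwise. The quotes are computed as before and do not depend on the rounding.

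The load in slot $n+1$ changes by $\nabla\mathcal R(n)$, where $\mathcal R(n)=\frac12\sum_k(x_k-x_k^0)w_{\ell_k}$ and the sum is over the arrivals in slot $n$. Given all arrivals, the vectors $\mathcal R(n)$ are independent and centered, with covariance at most $10\Gamma$. Rounding thus adds at most $20\,v^\top\Gamma v$ to the variance. \qed

\end{document}
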